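\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{note}{Note}
\newcommand{\prf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}
\title{Joint order restricted likelihood estimation in the Aalen additive hazard model: limit distribution and efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonparametric maximum likelihood estimator in an Aalen additive hazard model with monotone parameter functions. We derive its joint pointwise limit distribution, at rate $n^{1/3}$, for an arbitrary nonsingular information matrix and with vanishing derivatives allowed. For every linear combination of the parameters, the limit has the optimal tail exponent, and its size matches an explicit local minimax bound up to a factor depending only on the dimension. The componentwise estimator of Anevski and Merai has in general neither property, and can lose an arbitrarily large factor. When only one parameter function has nonzero slope, our limit is the Chernoff distribution with the constant that one would have if the other functions were known. The main tool is a deterministic Lipschitz inequality for coupled systems of convex minorants.
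\end{abstract}

\section{Introduction}

This paper concerns efficient estimation of monotone covariate effects from right-censored survival data. In the Aalen model, an individual with covariate vector $X\in\R^d$, usually of the form $(1,Z_1,\ldots,Z_p)^T$, has the hazard
\begin{equation}\label{eq:model}
\lambda(t)=X^T\beta(t),
\end{equation}
where $\beta=(\beta_1,\ldots,\beta_d)^T$ is a vector of unknown functions. Anevski and Merai \cite{AM} take each $\beta_k$ to be monotone, and estimate it by the slope $\tilde\beta_k$ of the concave majorant, or convex minorant, of the $k$th coordinate of Aalen's least squares estimator. Their main result is that, if $\beta_k'\ne0$ near $t_0$,
\begin{equation}\label{eq:AM}
n^{1/3}\big(\tilde\beta_k(t_0)-\beta_k(t_0)\big)\dto\big(4|\beta_k'(t_0)|\sigma_k^2\big)^{1/3}\,\mathbb Z .
\end{equation}
Here $\sigma_k^2$ is the local variance of Aalen's estimator, and $\mathbb Z=\operatorname{argmax}_s\{w(s)-s^2\}$, with $w$ a two-sided standard Brownian motion, has the Chernoff distribution. (The constant printed in Theorem 3 of \cite{AM} is different. Formula \eqref{eq:AM} is what Brownian scaling gives for the limit in the proof of that theorem.) They also prove that the rate is optimal, and in \cite{AM2} they apply the estimator to indirect effects.

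An optimal rate leaves the constant open. The estimator $\tilde\beta_k$ ignores the order restrictions on the other coordinates, although the coordinates of Aalen's estimator are correlated. We show that this loses information, and that the loss can be arbitrarily large. We recover the information by maximising the likelihood under all the restrictions together. The resulting estimator $\hat\beta$ has no tuning parameter and gives nonnegative fitted hazards. It has no min-max formula, however, so the general schemes of \cite{AH,WC} do not apply to it.

There is earlier work on several related problems. For $d=1$ the limit of the likelihood estimator is given in \cite{PR,HW}. Weighted least squares in the Aalen model is treated in \cite{HM}, likelihood estimation without order restrictions in \cite{LGP}, and finite-dimensional isotonic regression with matrix weights in \cite{SIK}. Closest to our limit theorem is the work of Groeneboom, Maathuis and Wellner \cite{GMW} on current status data with competing risks, where the limit is also a coupled system of convex minorants. There the information matrix is diagonal plus rank one, and all derivatives are positive. To our knowledge the limit distribution of $\hat\beta$, and a limit theory for such systems with a general matrix, are new.

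Sections \ref{sec:model} and \ref{sec:est} introduce the model and the estimator. In Section \ref{sec:limit} we first prove a deterministic stability inequality, Proposition \ref{pr:stab}, and use it to construct a stationary process $\xi$. Our first main result, Theorem \ref{th:limit}, is that
\[
n^{1/3}\big(\hat\beta(t_0)-\beta(t_0)\big)\dto\xi(0).
\]
By Corollary \ref{cor:oracle}, if the other coordinates have slope zero at $t_0$, then $\hat\beta_k$ satisfies \eqref{eq:AM} with $\sigma_k^2$ reduced to $1/I_{kk}$, where $I$ is the information matrix.

Section \ref{sec:eff} treats efficiency for arbitrary slopes. Our second main result, Theorem \ref{th:tail}, is that
\[
\PP\big(z^T\xi(0)\ge x\big)\le e^{-\kappa(z)x^3},\qquad x>0,\ z\in\R^d,
\]
with an exponent $\kappa(z)$ that is exact, and that no locally uniformly $n^{1/3}$-consistent estimator can exceed. Corollary \ref{cor:compare} shows that it is never worse than the exponent in \eqref{eq:AM}. It is strictly better, for every coordinate, in any model with an intercept, one or more nonnegative covariates and decreasing parameter functions. Theorem \ref{th:minimax} gives an explicit local minimax lower bound, and a matching bound for $\xi(0)$. Section \ref{sec:disc} discusses the scope of the results.

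\section{The model setting}\label{sec:model}

Let $(X_i,T_i,T_i^c)$, $i=1,\ldots,n$, be i.i.d. Given $X_i$, the event time $T_i$ is independent of the censoring time $T_i^c$ and has hazard $\lambda_i(t)=X_i^T\beta(t)$. On a finite interval $[0,\tau]$ we observe $X_i$ and
\[
Y_i(t)=1\{T_i\wedge T_i^c\ge t\},\qquad N_i(t)=1\{T_i\le t\wedge T_i^c\}.
\]
Then $dM_i=dN_i-Y_i\lambda_i\,dt$ defines orthogonal martingales, cf.\ \cite{ABGK}. Put $\bar N=n^{-1}\sum_iN_i$. Almost surely the observed event times are distinct and lie in $(0,\tau)$.

Each $\beta_j$ is monotone in a known direction. Changing the sign of both $\beta_j$ and the $j$th covariate leaves \eqref{eq:model} unchanged, so we take all $\beta_j$ nondecreasing. A vector function is called nondecreasing, or convex, if all its coordinates are.

\begin{ass}\label{A1}
The vector $X_1$ is bounded, $\beta:[0,\tau]\to\R^d$ is nondecreasing, and for some $\lambda_0>0$ we have $\inf_t\lambda_1(t)\ge\lambda_0$ almost surely.
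\end{ass}
\begin{ass}\label{A2}
The matrix $\E[Y_1(\tau)X_1X_1^T]$ is nonsingular.
\end{ass}
\begin{ass}\label{A3}
The function $\beta$ is differentiable at $t_0\in(0,\tau)$, and $\PP(T_1^c=t_0)=0$.
\end{ass}

These assumptions are in force throughout. Define
\[
\cI(t)=\E\Big[\frac{Y_1(t)X_1X_1^T}{\lambda_1(t)}\Big],\qquad I=\cI(t_0),\qquad\Sigma=I^{-1},\qquad a=\beta'(t_0).
\]
Any of the $a_j\ge0$ may be zero. The matrices $\cI(t)$ are bounded and uniformly positive definite. The letters $c,C$ denote positive constants that depend only on the model and may change from line to line. With $\TV$ denoting total variation, we have for intervals $U$ shrinking to $t_0$ that
\begin{equation}\label{eq:TVI}
\TV(\cI;U)\le C\{\PP(T_1\wedge T_1^c\in U)+\TV(\beta;U)\}\to0 .
\end{equation}

In this setting the variance in \eqref{eq:AM} is $\sigma_k^2=(\Omega_0^{-1}\Omega_1\Omega_0^{-1})_{kk}$, where $\Omega_m=\E[Y_1(t_0)\lambda_1(t_0)^mX_1X_1^T]$. The matrix Cauchy--Schwarz inequality gives $\Omega_1\succeq\Omega_0\Sigma\Omega_0$, and hence
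\begin{equation}\label{eq:GM}
1/I_{kk}\le\Sigma_{kk}\le\sigma_k^2 .
\end{equation}
The first inequality is strict unless $I_{jk}=0$ for all $j\ne k$. The middle term is the local variance of the optimally weighted Aalen estimator of \cite{HM}.

On $\R^d$, with standard basis $e_1,\ldots,e_d$, we use the inner product $\ip xy=x^TIy$ and its norm $|x|$. On $L^2=L^2(\R;\R^d)$ we use $\ip fg_2=\int\ip fg\,ds$ and its norm $\|f\|_2$. We identify a measure with its distribution function.

\section{The order restricted likelihood estimator}\label{sec:est}

Let $\mathcal B_n$ be the set of nondecreasing $b:[0,\tau]\to\R^d$ with $X_i^Tb(t)\ge0$ for all $i$ and $t$. We define $\hat\beta$ as any measurable choice of a maximiser over $\mathcal B_n$ of
\[
\ell_n(b)=\frac1n\sum_{i=1}^n\int_0^\tau\big\{\log(X_i^Tb)\,dN_i-Y_iX_i^Tb\,dt\big\}.
\]
We work on the event that the smallest eigenvalue of $n^{-1}\sum_iY_i(\tau)X_iX_i^T$ is at least half that of its expectation. Its probability tends to one, and outside it $\hat\beta$ may be defined arbitrarily.

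\begin{lem}
On this event a maximiser exists.
\end{lem}
\prf For $b\in\mathcal B_n$ we have $(X_i^Tb)^2\le C|b|\,X_i^Tb$, so that
\begin{equation}\label{eq:coerc}
\frac1n\sum_iY_i(t)X_i^Tb(t)\ge c|b(t)|.
\end{equation}
The observation times divide $(0,\tau)$ into open intervals. Replace $b$ by its average on each of these, and make it continuous at $0$ and $\tau$. This preserves $\ell_n(b)$ and membership in $\mathcal B_n$. The resulting step functions form a closed finite-dimensional cone, on which $\sup|b|$ is at most a data-dependent multiple of $\int|b|$. On this cone $\ell_n$ is upper semicontinuous, and by \eqref{eq:coerc} it tends to $-\infty$ at infinity. Finally $\ell_n(\beta)>-\infty$.
\eop

Thus $\hat\beta$ can be computed from a finite-dimensional concave program. To state its first order conditions, put
\[
h=\hat\beta-\beta,\qquad dS=\frac1n\sum_iX_i\Big\{\frac{dN_i}{X_i^T\hat\beta}-Y_i\,dt\Big\},\qquad\Delta=\int_0^\tau h^TdS .
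\]
We call $t\in(0,\tau)$ a point of increase of $\hat\beta_j$ if $\hat\beta_j$ is constant on no neighbourhood of $t$.

\begin{lem}\label{lem:kkt}
We have $\Delta\ge0$, $|S(\tau)|\le C\Delta$ and $S_j\ge-C\Delta$. At a point of increase $t$ of $\hat\beta_j$,
\[
S_j(t)\le|S_j\{t\}|+C\Delta .
\]
If moreover $t$ is interior to an interval $U$ on which all $X_i^T\hat\beta$ are bounded away from zero, then $S_j(t)\le|S_j\{t\}|+\inf_US_j$.
\end{lem}
\prf Let $g:[0,\tau]\to[-1,1]$ be such that $\hat\beta_j+\epsilon g$ is nondecreasing for all small $\epsilon>0$. By Assumption \ref{A1} there is a constant $c$ such that $(1-\epsilon)\hat\beta+\epsilon(\beta+cge_j)\in\mathcal B_n$ for small $\epsilon$. Differentiating $\ell_n$ at $\epsilon=0$ gives $c\int g\,dS_j\le\Delta$. If $g$ vanishes outside $U$, then also $\hat\beta+\epsilon ge_j\in\mathcal B_n$, and $\int g\,dS_j\le0$.

The choices $g=0$, $g=\pm1$ and $g=-1_{[0,t]}$ give the first three claims. At a point of increase $t$ take $g=1-\chi-1_{[0,t']}$, where
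\begin{equation}\label{eq:ramp}
\chi=\min\Big\{1,\frac{(\hat\beta_j-\hat\beta_j(t-\eta))_+}{\hat\beta_j(t+\eta)-\hat\beta_j(t-\eta)}\Big\}.
\end{equation}
This $g$ is allowed, since $\chi$ is a Lipschitz function of $\hat\beta_j$. We have $\int g\,dS_j\ge S_j(t)-S_j(t')-|S_j|([t-\eta,t+\eta])$. Now let $\eta\downarrow0$, with $t'=0$ or $t'\in U$.
\eop

\section{The limit distribution results}\label{sec:limit}

We begin with the deterministic part of the argument. For a function $f$ on $[-R,R]$ or on $\R$, put
\[
\|f\|_*=\sup_s\frac{|f(s)-f(0)|}{1+|s|}.
\]
The auxiliary function $\Psi$ in the next proof is adapted from the theory of Skorokhod maps on polyhedra, cf.\ \cite{DI,KV}, where convex functions that are flat in prescribed directions yield sup-norm Lipschitz bounds.

\begin{lem}\label{lem:det}
Let $f_1,\ldots,f_d$ be a basis of unit vectors in a Euclidean space. Let $R\ge1$ and $\epsilon>0$, and let $H=\sum_jH_jf_j$ be continuous on $[-R,R]$ with $|H(\pm R)|\le\epsilon R$. Suppose that for all $j$, all $|s|<R$ and both signs,
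\begin{equation}\label{eq:adm}
\pm\ip{H(s)}{f_j}>\epsilon(1+|s|)\quad\Longrightarrow\quad\pm H_j\text{ is convex near }s .
\end{equation}
Then $\|H\|_*\le C\epsilon$, where $C$ depends only on the basis.
\end{lem}
\prf We may take $\epsilon=1$. For $1\le l\le R$ the function $H(l\,\cdot)/l$ satisfies the hypotheses on $[-R/l,R/l]$. It is therefore enough to show that $|H(s)-H(0)|\le C$ for $|s|\le1$. We use induction on $d$.

$(i)$ {\em An auxiliary function.} For $J\subset\{1,\ldots,d\}$ let $P_J$ be the orthogonal projection on $\{f_j:j\in J\}^\perp$. Let $\sigma>0$ be the minimum of $|P_Jf_j|$ over all $J$ and $j\notin J$, and define $\Lambda>1$ by $\sigma^2(\Lambda^2-1)=16$. For $r>0$ put
\[
\Psi(x,r)=\max_J\big(|P_Jx|^2+\Lambda^{2|J|}r^2\big)^{1/2},
\]
so that $|x|\le\Psi(x,r)\le|x|+\Lambda^dr$. Given $(x,r)$, choose a maximising $J$, and put $\nu=P_Jx$ and $\gamma=\Lambda^{|J|}r\ge r$. Comparison with the empty set gives
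\begin{equation}\label{eq:empty}
|x|^2+r^2\le|\nu|^2+\gamma^2,\qquad\text{and hence}\qquad|x-\nu|\le\gamma .
\end{equation}
For $j\notin J$, comparison with $J\cup\{j\}$ gives
\[
\frac{\ip\nu{f_j}^2}{|P_Jf_j|^2}=|\nu|^2-|P_{J\cup\{j\}}x|^2\ge(\Lambda^2-1)\gamma^2 .
\]
Thus $|\ip\nu{f_j}|\ge4\gamma$ for $j\notin J$, while $\ip\nu{f_j}=0$ for $j\in J$. With \eqref{eq:adm} this implies the following.
\begin{itemize}
\item[$(*)$] If $|s|<R$, $|H(s)-\nu|\le2\gamma$ and $1+|s|\le\gamma$, then each function $\ip\nu{f_j}H_j$ is convex near $s$, and so is their sum $\ip\nu H$.
\end{itemize}

$(ii)$ {\em A growth bound.} Let $\psi(s)=\Psi(H(s),1+|s|)$. Fix $|s_0|<R$, and take $J,\nu,\gamma$ for the point $(H(s_0),1+|s_0|)$. By the Cauchy--Schwarz inequality,
\[
\psi(s)\ge\big\{\ip\nu{H(s)}+\gamma\Lambda^{|J|}(1+|s|)\big\}/\psi(s_0),
\]
with equality at $s_0$. By $(*)$ the right side is convex near $s_0$. So the continuous function $\psi$ has a local supporting line at every interior point, and is therefore convex. With $C_1=1+2\Lambda^d$ we have $\psi(\pm R)\le C_1R$, and convexity gives
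\begin{equation}\label{eq:growth}
N:=|H(0)|\le C_1R,\qquad|H(s)|\le N+C_1(1+|s|).
\end{equation}

$(iii)$ {\em One coordinate is Lipschitz on a long interval.} Put $r=N/(2\Lambda^d)$ and $R'=c_1N$, where $c_1>0$ is so small that
\[
c_1C_1\le1,\qquad 4c_1\Lambda^d\le1,\qquad(1+2c_1C_1)^2\le1+(2\Lambda^d)^{-2}.
\]
If $R'<2$, then $N$ is bounded and \eqref{eq:growth} finishes the proof. Otherwise $2\le R'\le R$, and on $[-R',R']$ we have $1+|s|\le r$ and $|H(s)|^2\le N^2+r^2$.

Now take $J,\nu,\gamma$ for the point $(H(0),r)$. Since $\Lambda^dr<N$, there is an index $j\notin J$. Put $u(s)=\ip\nu{H(s)}-|\nu|^2$, so that $u(0)=0$. By \eqref{eq:empty}, on $[-R',R']$,
\[
|H(s)-\nu|^2=|H(s)|^2-|\nu|^2-2u(s)\le\gamma^2-2u(s).
\]
Hence $u\le\gamma^2/2$, and $(*)$ applies wherever $u>-\gamma^2$.

Let $(s_-,s_+)$ be the component containing $0$ of $\{u>-\gamma^2\}\cap(-R',R')$. The function $u$ is convex there. Let $p$ be a subgradient at $0$, and suppose by symmetry that $p\ge0$. Then $u(s)\ge ps\ge0$ on $[0,s_+]$, which forces $s_+=R'$ and $pR'\le\gamma^2/2$. Consequently $u\ge-\gamma^2/2$ on $[s_-,0]$, which forces $s_-=-R'$. By $(*)$, $H_j$ is therefore convex or concave on all of $(-R',R')$. It is bounded there by $CR'$, so it is $C$-Lipschitz on $[-R'/2,R'/2]$. This completes the proof if $d=1$.

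$(iv)$ {\em The induction step.} Let $\bar f$ be the orthogonal projection of $f_j$ on the span of $\{f_l:l\ne j\}$, and put $\tilde H(s)=H(s)-H_j(s)f_j+H_j(0)\bar f$. This function takes values in that span, its coordinates differ from the $H_l$ by constants, and
\[
\ip{\tilde H(s)}{f_l}=\ip{H(s)}{f_l}-(H_j(s)-H_j(0))\ip{f_j}{f_l},\qquad l\ne j .
\]
On $[-R'/2,R'/2]$ the last term is at most $C|s|$ in absolute value, and $|\tilde H|\le CR'$. So $\tilde H$ satisfies the hypotheses on this interval, in dimension $d-1$ and with $\epsilon=C$. The increments of both $\tilde H$ and $H_j$ over $[-1,1]$ are thus bounded by a constant, and so are those of $H$.
\eop

Call $(F,D)$ a {\em minorant pair} on $[-R,R]$ if $F$ is continuous and convex, all $D_j\ge0$, and $F_j$ is affine near every interior point at which $D_j>0$. We call $F+\Sigma D$ the {\em input} of the pair. For diagonal $I$, the coordinatewise greatest convex minorant of a continuous input gives such a pair. For general $I$ the coordinates are coupled. The next result is a localised vector analogue of Marshall's lemma \cite{Ma}.

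\begin{pr}\label{pr:stab}
Let $(F,D)$ and $(\tilde F,\tilde D)$ be minorant pairs on $[-R,R]$, $R\ge1$, and let $V$ be the difference of their inputs. Then, with $C$ depending only on $I$,
\[
\|F-\tilde F\|_*\le C\Big(\|V\|_*+R^{-1}\max_\pm|D(\pm R)-\tilde D(\pm R)|\Big).
\]
\end{pr}
\prf Put $H=F-\tilde F-V(0)=V-V(0)+\Sigma(\tilde D-D)$ and $f_j=e_j/|e_j|$. If $\ip{H(s)}{f_j}>\|V\|_*(1+|s|)$, then $\tilde D_j(s)>D_j(s)\ge0$. So $\tilde F_j$ is affine near $s$, and $H_j$ is convex near $s$. The other sign is symmetric. Lemma \ref{lem:det} now applies with any $\epsilon$ larger than a constant multiple of the expression in parentheses.
\eop

Next we construct the limit process. Define the closed convex set
\[
K=\{g\in L^2:\ s\mapsto as+g(s)\text{ is nondecreasing}\},
\]
and let $K_0$ consist of its compactly supported Lipschitz elements. Point values of $g\in K$ refer to any version for which $as+g(s)$ is nondecreasing everywhere. Let $\cC$ be the Banach space, under $\|\cdot\|_*$, of continuous $V:\R\to\R^d$ with $V(0)=0$ and $V(s)=o(|s|)$ at infinity. For $v\in L^2$ we write $\int v$ for the element $s\mapsto\int_0^sv$ of $\cC$. Let $\Pi_mV$ interpolate $V$ linearly on the grid of mesh $1/m$ in $[-m,m]$, and be constant on each side of that interval. Then $(\Pi_mV)'\in L^2$, $\|\Pi_mV\|_*\le\|V\|_*$ and $\Pi_mV\to V$ in $\cC$.

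Suppose that $R_n\to\infty$, that $b_n$ is nondecreasing on $[-R_n,R_n]$, and that $b_n(s)\to as$ locally uniformly. Put $B_n=\int b_n$. Let $K_n$ be the set of $g\in L^2$ that vanish outside $[-R_n,R_n]$ and make $b_n+g$ nondecreasing on its interior. We write $\pi_K$ and $\pi_{K_n}$ for the metric projections in $L^2$.

If $g=\pi_{K_n}v$, then $B_n+\int g$ and $s\mapsto\int_{-R_n}^sI(v-g)$ form a minorant pair whose second member vanishes at $\pm R_n$. This follows as in Lemma \ref{lem:kkt}, by perturbing the $j$th coordinate of $b_n+g$ by constants, by $-1_{[-R_n,s]}$ and by the ramps \eqref{eq:ramp}. Its input is $B_n+\int v$, up to a constant. So by Proposition \ref{pr:stab}, every minorant pair $(F,D)$ on $[-R_n,R_n]$ with input $B_n+V$, up to a constant, satisfies
\begin{equation}\label{eq:compare}
\textstyle\|F-B_n-\int\pi_{K_n}v\|_*\le C\big(\|V-\int v\|_*+R_n^{-1}\max_\pm|D(\pm R_n)|\big)
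\end{equation}
for all $v\in L^2$, with the norms taken on $[-R_n,R_n]$.

\begin{lem}\label{lem:map}
$(i)$ For $g\in K$ and $z\in\R^d$ there are $g^\eta\in K_0$ such that $g^\eta\to g$ in $L^2$ and $\liminf z^Tg^\eta(0)\ge z^Tg(0)$, as $\eta\downarrow0$.

$(ii)$ For every $v\in L^2$, $\pi_{K_n}v\to\pi_Kv$ in $L^2$.

$(iii)$ There is a unique Lipschitz map $\cH:\cC\to\cC$ with $\cH(\int v)=\int\pi_Kv$ for all $v\in L^2$. The function $as^2/2+\cH(V)(s)$ is convex for every $V\in\cC$.
\end{lem}
\prf $(i)$ If $a_j=0$, then $g_j=0$. If $a_j>0$ and $|g_j(s)|=y$, then $|g_j(u)|\ge y-a_j|u-s|$ on one side of $s$. So $g_j^2$ has integral at least $y^3/(3a_j)$ within distance $y/a_j$ of $s$. It follows that $g$ is bounded and vanishes at infinity.

Replace $g_j(s)$ by $\eta^{-1}\int_0^\eta g_j(s\pm u)\,du$, with the sign of $z_j$. The result is Lipschitz, lies in $K$, and has $z_jg_j(0)$ lowered by at most $|z_j|a_j\eta$. Then apply $y\mapsto\operatorname{sgn}(y)(|y|-\eta)_+$ to each coordinate. This makes the support compact and preserves $g_j'\ge-a_j$, and gives the required $g^\eta$.

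$(ii)$ For $g\in K_0$ define
\begin{equation}\label{eq:recover}
g_{n,j}(s)=b_{n,j}\big(s+g_j(s)/a_j\big)-b_{n,j}(s),\qquad 0/0:=0.
\end{equation}
For large $n$ we have $g_n\in K_n$, and $g_n\to g$ uniformly with a common compact support. By $(i)$, therefore, $\limsup\|v-\pi_{K_n}v\|_2\le\|v-\pi_Kv\|_2$. Monotonicity is preserved under weak limits, so every weak limit point of $\pi_{K_n}v$ lies in $K$. By lower semicontinuity of the norm it equals $\pi_Kv$. The distances to $v$ then converge, so the convergence is strong. (This is the usual argument for Mosco convergence.)

$(iii)$ Take $b_n(s)=as$, and apply \eqref{eq:compare} to the pair belonging to $\pi_{K_n}\tilde v$. Letting $n\to\infty$ gives $\|\int\pi_K\tilde v-\int\pi_Kv\|_*\le C\|\int\tilde v-\int v\|_*$. The map extends from this dense subspace of $\cC$, and convexity is preserved in the limit.
\eop

From now on $V$ is a two-sided Brownian motion in $\R^d$ with $\operatorname{Cov}V(1)=\Sigma$. Almost surely $V\in\cC$, and $\E\|V\|_*<\infty$. We define the limit process as the right derivative
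\[
\xi(s)=\cH(V)'(s).
\]
Its law depends only on $I$ and $a$.

\begin{lem}\label{lem:xi}
The process $\xi$ is stationary, and almost surely continuous at each fixed point. The vector $\xi(0)$ is integrable and has the same law as $-\xi(0)$. If $a_j=0$, then $\xi_j=0$.
\end{lem}
\prf The set $K$ is invariant under translations and under $g\mapsto-g(-\,\cdot)$. So $\cH$ commutes with $V\mapsto V(u+\cdot)-V(u)$ and with $V\mapsto V(-\,\cdot)$, first on primitives of $L^2$ functions and then by continuity on $\cC$. Both operations preserve the law of $V$. The first gives stationarity. Since $\xi$ has only countably many jumps, Fubini's theorem then gives continuity at a fixed point. The second operation now gives the symmetry. Monotonicity of $as+\xi(s)$ gives $|\xi(0)|\le C(\|V\|_*+|a|)$. The last claim holds because $g_j=0$ for all $g\in K$ when $a_j=0$.
\eop

We now return to the estimator. Put $u_i=X_i^Th/\lambda_i$, and define the measures
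\begin{align*}
dW&=\frac1n\sum_i\frac{X_i}{\lambda_i}\,dM_i,& dE&=\frac1n\sum_i\frac{X_iX_i^T}{\lambda_i^2}\,dN_i-\cI\,dt,\\
dQ&=\frac1n\sum_i\frac{u_i^2}{1+u_i}\,dN_i,& d\tilde Q&=\frac1n\sum_i\frac{X_i}{\lambda_i}\frac{u_i^2}{1+u_i}\,dN_i .
\end{align*}
Then $dQ\ge0$ and $|d\tilde Q|\le C\,dQ$. From $1/(1+u)=1-u+u^2/(1+u)$ we get the exact identities
\begin{equation}\label{eq:score}
dS=dW-\cI h\,dt-dE\,h+d\tilde Q,\qquad h^TdS=h^TdW-dQ .
\end{equation}
For a measure $Z$ and an interval $J$, let $m_Z(J)$ be the supremum of $|Z(J')|$ over subintervals $J'\subset J$. The process $W$ is a martingale, and $E$ is a martingale plus the time integral of an average of bounded centred i.i.d.\ variables. So Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\,m_W(J)^2+\E\,m_E(J)^2\le C|J|/n .
\end{equation}
With $\|q\|_J=\sup_J|q|+\TV(q;J)$, integration by parts gives
\begin{equation}\label{eq:ibp}
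\Big|\int_Jq\,dZ\Big|\le C\|q\|_J\,m_Z(J).
\end{equation}
Let $J^+$ be the union of $J$ and its two neighbouring intervals of the same length. If $J^+\subset[0,\tau]$, then on $J$ each $\hat\beta_j$ lies between its averages over the two neighbours. Hence
\begin{equation}\label{eq:block}
\|h\|_J\le C\Big\{\TV(\beta;J^+)+|J|^{-1}\int_{J^+}|h|\Big\}.
\end{equation}

Put $\delta=n^{-1/3}$ and $\varrho(y)=y^2/(1+y)$. The last claim of the next lemma will control the boundary term in \eqref{eq:compare}.

\begin{lem}\label{lem:global}
For every compact interval $U\subset(0,\tau)$,
\[
\Delta+Q(U)+\int_0^\tau\varrho(|h|)\,dt=O_P(\delta^2).
\]
Furthermore $\sup_t|S(t)|=o_P(\delta)$.
\end{lem}
\prf Let $s=s_n\to0$ with $s/\delta^2\to\infty$. Put $J_s=[s,\tau-s]$ and $\partial=[0,\tau]\setminus J_s$. Comparing $\hat\beta_j$ on $J_s$ with its averages over the two parts of $\partial$ gives
\begin{equation}\label{eq:ends}
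\|h\|_{J_s}\le C\Big(1+s^{-1}\int_\partial|h|\Big).
\end{equation}

$(i)$ {\em The boundary layers.} By the definition of $S$,
\[
h^TdS=d\bar N-\frac1n\sum_iY_iX_i^T\hat\beta\,dt-\frac1n\sum_i\frac{\lambda_i\,dN_i}{X_i^T\hat\beta}+\frac1n\sum_iY_i\lambda_i\,dt .
\]
So \eqref{eq:coerc} and Assumption \ref{A1} give, with $|S|$ the variation measure,
\begin{equation}\label{eq:layer}
\int_\partial h^TdS+c|S|(\partial)+c\int_\partial|h|\le\bar N(\partial)+Cs=O_P(s).
\end{equation}

$(ii)$ {\em The interior.} Choose $C_0$ with $|u_i|\le C_0|h|$. Then $dQ\ge h^T(dE+\cI\,dt)h/(1+C_0|h|)$, and the map $x\mapsto xx^T/(1+C_0|x|)$ is Lipschitz and vanishes at zero. Split $J_s$ into consecutive intervals $J_1,\ldots,J_L$ of equal length in $[\delta,2\delta]$, and put $m_l=m_W(J_l)+m_E(J_l)$. By \eqref{eq:score} and \eqref{eq:ibp},
\begin{equation}\label{eq:interior}
\int_{J_s}h^TdS+\frac12Q(J_s)+c\int_{J_s}\varrho(|h|)\le C\sum_lm_l\|h\|_{J_l}.
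\end{equation}
By \eqref{eq:doob}, $\E m_l^2\le C\delta^4$. Thus $\sum_lm_l^2=O_P(\delta^3)$ and $\max_lm_l=o_P(\delta)$. By \eqref{eq:ends}, the terms $l=1,L$ are at most $O_P(\delta^2)+o_P(1)\int_\partial|h|$. For the other terms we use \eqref{eq:block} and the inequality
\[
xy\le\eta\varrho(y)+x^2/(2\eta),\qquad0\le x\le\eta/2,\quad y\ge0,
\]
with $x=m_l/\delta$. With probability tending to one, their sum is at most
\[
C\sum_{1<l<L}m_l\TV(\beta;J_l^+)+\frac C{\eta\delta}\sum_lm_l^2+C\eta\int_{J_s}\varrho(|h|),
\]
and here the first two terms are $O_P(\delta^2)$. Fix a small $\eta$, and add \eqref{eq:layer} and \eqref{eq:interior}. Since $\Delta\ge0$ and $\varrho(y)\le y$, we obtain
\begin{equation}\label{eq:total}
\Delta+|S|(\partial)+\int_\partial|h|+Q(J_s)+\int_0^\tau\varrho(|h|)=O_P(s).
\end{equation}
As $s/\delta^2$ may tend to infinity arbitrarily slowly, the first claim follows.

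$(iii)$ {\em The score.} Take $s=n^{-1/2}$ and put $G(t)=\int_0^t\cI h$. By \eqref{eq:ends} and \eqref{eq:total}, $\|h\|_{J_s}=O_P(1)$. Using \eqref{eq:total} on $\partial$, and \eqref{eq:score}--\eqref{eq:ibp} together with \eqref{eq:total} on $J_s$, we get
\[
\sup_t|S(t)+G(t)|=O_P(n^{-1/2}).
\]
Since $G$ is continuous, the jumps of $S$ obey the same bound. Let $\epsilon_n=n^{-2/5}=o(\delta)$. By Lemma \ref{lem:kkt}, with probability tending to one,
\begin{equation}\label{eq:G}
G_j\le\epsilon_n,\qquad|G(\tau)|\le\epsilon_n,\qquad h_j\text{ is locally nonincreasing on }\{G_j<-\epsilon_n\}\cap(0,\tau).
\end{equation}
The last property holds because $\hat\beta_j$ is locally constant on that set. It now suffices to show that $\sup|G|=o(\delta)$ along any deterministic sequence of outcomes that satisfies \eqref{eq:G} and $\int\varrho(|h|)=O(\delta^2)$.

Along such a sequence $\delta^{-1}h1\{|h|>1\}\to0$ in $L^1$, while $\delta^{-1}h1\{|h|\le1\}$ is bounded in $L^2[0,\tau]$. Pass to a subsequence on which the latter converges weakly, to $h^*$ say. Then $G/\delta\to G^*=\int_0^\cdot\cI h^*$ uniformly, $G_j^*\le0$, and $G^*(0)=G^*(\tau)=0$. By \eqref{eq:block}, $h$ stays bounded on compact subsets of $(0,\tau)$. On these sets $h/\delta$ is therefore bounded in $L^2$, and converges weakly to $h^*$.

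For $\eta>0$ the function $\zeta=(-G_j^*-\eta)_+$ has compact support in $(0,\tau)$, and for large $n$ this support lies in $\{G_j<-\epsilon_n\}$. So $\int h_j\zeta'=-\int\zeta\,dh_j\ge0$. Dividing by $\delta$ and passing to the limit gives
\[
\int_{\{G_j^*<-\eta\}}h_j^*\,(\cI h^*)_j\,dt\le0 .
\]
Let $\eta\downarrow0$, and note that $(\cI h^*)_j=0$ almost everywhere on $\{G_j^*=0\}$. Summing over $j$ gives $\int h^{*T}\cI h^*\le0$. Hence $h^*=0$ and $G^*=0$.
\eop

We can now state the first main result.

\begin{theorem}\label{th:limit}
Under Assumptions \ref{A1}--\ref{A3}, as $n\to\infty$,
\[
n^{1/3}\big(\hat\beta(t_0)-\beta(t_0)\big)\dto\xi(0).
\]
More generally, the finite-dimensional distributions of $s\mapsto n^{1/3}(\hat\beta-\beta)(t_0+sn^{-1/3})$ converge to those of $\xi$.
\end{theorem}
\prf $(i)$ {\em Localisation.} By Lemma \ref{lem:global} we can choose $\rho_n\to0$ so slowly that $R_n=\rho_n/\delta\to\infty$ and $\sup_t|S(t)|=o_P(\delta\rho_n)$. Put $U_n=[t_0-\rho_n,t_0+\rho_n]$. The same lemma gives $\int|h|=O_P(\delta)$, so $\|h\|_{U_n}=o_P(1)$ by \eqref{eq:block}. With probability tending to one, therefore, all $|u_i|\le1/2$ on $U_n$, and the jumps of each $S_j$ in $U_n$ are at most $C_2/n$, for a constant $C_2$. We work on this event. For $|s|\le R_n$ define
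\begin{gather*}
b_n(s)=\delta^{-1}\{\beta(t_0+\delta s)-\beta(t_0)\},\qquad H_n(s)=\delta^{-1}\int_0^sh(t_0+\delta u)\,du,\\
D_{n,j}(s)=\delta^{-2}\Big(S_j(t_0+\delta s)-\inf_{U_n}S_j-C_2/n\Big)_+ .
\end{gather*}
By Lemma \ref{lem:kkt}, $(B_n+H_n,D_n)$ is a minorant pair, and $\sup|D_n|=o_P(R_n)$. Put $V_n=H_n+\Sigma(D_n-D_n(0))$. Then \eqref{eq:compare} gives, simultaneously for all $v\in L^2$,
\begin{equation}\label{eq:key}
\textstyle\|H_n-\int\pi_{K_n}v\|_*\le C\|V_n-\int v\|_*+o_P(1).
\end{equation}

$(ii)$ {\em The noise.} Put $W_n(s)=\delta^{-2}\{W(t_0+\delta s)-W(t_0)\}$, and define $E_n$ and $\tilde Q_n$ in the same way. On $[-r,r]$ the martingale $W_n(s)-W_n(-r)$ has jumps of size $O(\delta)$, and predictable variation
\[
\int_{-r}^s\frac1n\sum_i\frac{Y_iX_iX_i^T}{\lambda_i}(t_0+\delta u)\,du\ \stackrel P\to\ (s+r)I .
\]
By Rebolledo's theorem \cite[Theorem II.5.1]{ABGK}, $\Sigma W_n\dto V$ uniformly on compact sets. By \eqref{eq:doob}, $\E\sup_{|s|\le r}(|W_n|^2+|E_n|^2)\le Cr$. Summing over dyadic ranges gives
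\[
\E\sup_{r\le|s|\le R_n}\frac{|W_n(s)|+|E_n(s)|}{1+|s|}\le Cr^{-1/2},\qquad r\ge1.
\]
It follows that $\|W_n\|_*+\|E_n\|_*=O_P(1)$, and that for every $\epsilon>0$,
\begin{equation}\label{eq:approx}
\lim_{m\to\infty}\limsup_n\PP\big(\|W_n-\Pi_mW_n\|_*>\epsilon\big)=0.
\end{equation}

$(iii)$ {\em The remainder terms.} By \eqref{eq:score}, uniformly in $|s|\le R_n$,
\begin{align*}
IV_n(s)-W_n(s)={}&\int_0^s\{I-\cI(t_0+\delta u)\}\,dH_n(u)\\
&-\int_0^sdE_n(u)\,h(t_0+\delta u)+\tilde Q_n(s)+O(\delta).
\end{align*}
By \eqref{eq:TVI} and \eqref{eq:ibp}, the first integral has $\|\cdot\|_*$-norm $o(1)\|H_n\|_*$. The second has norm at most $C\|h\|_{U_n}\|E_n\|_*=o_P(1)$. By Lemma \ref{lem:global}, $\sup|\tilde Q_n|=O_P(1)$. So \eqref{eq:key} with $v=0$ gives $\|H_n\|_*\le O_P(1)+o(1)\|H_n\|_*$, and hence $\|H_n\|_*=O_P(1)$.

Convexity of $B_n+H_n$ now implies $\sup_{|s|\le r}|h(t_0+\delta s)|=O_P(\delta)$ for every fixed $r$. Therefore
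\[
\sup_{|s|\le r}|\tilde Q_n(s)|\le O_P(1)\,\bar N([t_0-r\delta,t_0+r\delta])=o_P(1).
\]
Together with $\sup|\tilde Q_n|=O_P(1)$, this gives $\|\tilde Q_n\|_*=o_P(1)$. We conclude that $\|V_n-\Sigma W_n\|_*=o_P(1)$.

$(iv)$ {\em Passing to the limit.} Let $v_{n,m}=(\Pi_m\Sigma W_n)'$. By \eqref{eq:key}, \eqref{eq:approx} and step $(iii)$, $\|H_n-\int\pi_{K_n}v_{n,m}\|_*$ tends to zero in probability as $n\to\infty$ and then $m\to\infty$. Projections are contractions, so for fixed $m$, Lemma \ref{lem:map}$(ii)$ and the extended continuous mapping theorem give $\int\pi_{K_n}v_{n,m}\dto\cH(\Pi_mV)$. Finally $\cH(\Pi_mV)\to\cH(V)$. All of this holds jointly with $W_n$, and hence
\begin{equation}\label{eq:joint}
(H_n,\Sigma W_n)\dto(\cH(V),V)
\end{equation}
uniformly on compact sets.

The vector $b_n(s)+\delta^{-1}h(t_0+\delta s)$ is, coordinatewise, a subgradient of $B_n+H_n$ at $s$. Subgradients of convergent convex functions converge wherever the limit is differentiable. By Lemma \ref{lem:xi} this is almost surely the case at any finite set of points, and the theorem follows.
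\eop

\begin{cor}\label{cor:oracle}
If $a_k>0$ and $a_j=0$ for all $j\ne k$, then
\[
n^{1/3}\big(\hat\beta_k(t_0)-\beta_k(t_0)\big)\dto(4a_k/I_{kk})^{1/3}\,\mathbb Z,
\]
and $\hat\beta_j(t_0)-\beta_j(t_0)=o_P(n^{-1/3})$ for $j\ne k$.
\end{cor}
\prf All elements of $K$ are now scalar functions times $e_k$. So the $k$th coordinate of $\pi_Kv$ is the one-dimensional projection of $(Iv)_k/I_{kk}$. By continuity, $\cH(V)_k$ is the one-dimensional map $\cH$ applied to $V^\circ=(IV)_k/I_{kk}$, which is a Brownian motion with variance $1/I_{kk}$.

The greatest convex minorant of $a_ks^2/2+V^\circ(s)$ on $[-R,R]$ gives a minorant pair with $D(\pm R)=0$. By \eqref{eq:compare}, with $v=(\Pi_mV^\circ)'$, and Lemma \ref{lem:map}, its increments converge to those of $a_ks^2/2+\cH(V)_k(s)$ as $R\to\infty$. These minorants also decrease to the greatest convex minorant on $\R$. Thus $\xi_k(0)$ is the slope of the latter at zero, which is well known to have the stated law, cf.\ \cite{G89}.
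\eop

\begin{note}\label{note:two}\rm
By \eqref{eq:GM}, this limit is the limit in \eqref{eq:AM} divided by $(\sigma_k^2I_{kk})^{1/3}\ge1$. The estimator is not told which slopes vanish. For example, let $X=(1,Z)^T$ with $Z$ a treatment indicator, let the treatment effect have slope zero at $t_0$, and put $w_l=\PP(Y_1(t_0)=1,Z=l)/\lambda(t_0\mid Z=l)$. Then $\sigma_1^2=\Sigma_{11}=1/w_0$ and $I_{11}=w_0+w_1$. The asymptotic variance for the baseline hazard is therefore divided by $(1+w_1/w_0)^{2/3}$. This factor is unbounded over designs, and weighting Aalen's estimator recovers none of it.
\end{note}

\section{Asymptotic lower bounds and efficiency}\label{sec:eff}

In this section we compare $\xi(0)$ with what other estimators can achieve, for an arbitrary slope vector $a$. The target is $z^T\beta(t_0)$, where $z\in\R^d$. This covers single coefficients, contrasts, and the hazard of a given individual. The upper bounds rest on the following lemma.

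\begin{lem}\label{lem:subg}
For every compactly supported $\phi\in L^2$, $\ \E\exp\ip\phi\xi_2\le\exp(\|\phi\|_2^2/2)$.
\end{lem}
\prf We use Gaussian concentration \cite[Theorem 5.5]{BLM}: an $L$-Lipschitz function $f$ of a standard normal vector satisfies $\E e^{f-\E f}\le e^{L^2/2}$. The function $v_m=(\Pi_mV)'$ is a standard normal vector in a finite-dimensional subspace of $L^2$, and $f_m=\ip\phi{\pi_Kv_m}_2$ is a $\|\phi\|_2$-Lipschitz function of it.

If $\phi$ is a step function, then $f_m\to\ip\phi\xi_2$ almost surely, and $|f_m|$ is bounded by a multiple of $\|V\|_*$. So $\E f_m\to0$ by Lemma \ref{lem:xi}, and Fatou's lemma gives the claim. Since $\xi$ is locally bounded, the general case follows by approximating $\phi$ and using Fatou's lemma again.
\eop

For the lower bounds we use local alternatives. For $g\in K_0$ let $g_n$ be given by \eqref{eq:recover}, with $b_n$ as in the proof of Theorem \ref{th:limit}, and put
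\[
\beta^{n,g}(t)=\beta(t)+\delta g_n\big((t-t_0)/\delta\big).
\]
For large $n$ this function is nondecreasing and gives positive hazards. Let $\PP_{n,g}$ be the corresponding law of the data, with the law of $(X_i,T_i^c)$ unchanged. Expanding the logarithm, we have under $\PP_{n,0}$
\begin{equation}\label{eq:lan}
\log\frac{d\PP_{n,g}}{d\PP_{n,0}}=n\{\ell_n(\beta^{n,g})-\ell_n(\beta)\}=\int g^TdW_n-\frac12\|g\|_2^2+o_P(1).
\end{equation}
Indeed, the linear term is $\int g_n^TdW_n$, and $g_n\to g$ uniformly. The rest is $-\frac12+O(\delta)$ times $\sum_i\int\{X_i^T(\beta^{n,g}-\beta)/\lambda_i\}^2dN_i$, and this sum has mean tending to $\|g\|_2^2$ and variance $O(n\delta^5)=o(1)$.

Since $\int g^TdW_n\dto N(0,\|g\|_2^2)$, the Neyman--Pearson lemma gives, for any events $A_n$,
\begin{gather}
\liminf_n\PP_{n,g}(A_n)\ge\tfrac12\quad\Longrightarrow\quad\liminf_n\PP_{n,0}(A_n)\ge\Phi(-\|g\|_2),\label{eq:np1}\\
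\liminf_n\{\PP_{n,0}(A_n)+\PP_{n,g}(A_n^c)\}\ge2\Phi(-\|g\|_2/2),\label{eq:np2}
\end{gather}
where $\Phi$ is the standard normal distribution function.

Call an estimator $\theta_n$ of $z^T\beta(t_0)$ {\em locally uniformly $n^{1/3}$-consistent} if, for every $L<\infty$,
\[
\lim_{M\to\infty}\ \sup_{g\in K_0,\ \mathrm{Lip}(g)\le L}\ \limsup_n\PP_{n,g}\big(n^{1/3}|\theta_n-z^T\beta^{n,g}(t_0)|>M\big)=0 .
\]
Some condition of this kind is needed to exclude constant estimators. Define
\[
\kappa(z)=\tfrac12\inf\{\|g\|_2^2:\ g\in K,\ z^Tg(0)\ge1\},\qquad\inf\emptyset=\infty .
\]
The dilation $g_x(s)=xg(s/x)$, $x>0$, preserves $K$, $K_0$ and Lipschitz constants, and $\|g_x\|_2^2=x^3\|g\|_2^2$. The lower bound below is a testing argument in the manner of Bahadur \cite{Ba}. The use of a separating linear functional for the upper bound is in the spirit of \cite{DL}.

\begin{theorem}\label{th:tail}
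Under Assumptions \ref{A1}--\ref{A3} the following hold for every $z\in\R^d$.

$(i)$ For all $x>0$, $\ \PP(z^T\xi(0)\ge x)\le\exp(-\kappa(z)x^3)$.

$(ii)$ Every locally uniformly $n^{1/3}$-consistent estimator $\theta_n$ satisfies
\[
\liminf_{x\to\infty}x^{-3}\log\liminf_n\PP\big(n^{1/3}(\theta_n-z^T\beta(t_0))\ge x\big)\ge-\kappa(z).
\]

$(iii)$ The estimator $z^T\hat\beta(t_0)$ is locally uniformly $n^{1/3}$-consistent, and
\[
\lim_{x\to\infty}x^{-3}\log\PP\big(z^T\xi(0)\ge x\big)=-\kappa(z).
\]
\end{theorem}
\prf $(i)$ Let $\mathcal G_R$ be the convex set of square integrable $g$ on $(-R,R)$ with $as+g(s)$ nondecreasing and $z^Tg(0)\ge x$. We may assume $z\ne0$, so that this set is nonempty. Let $\phi_R$ be the element of least norm in its closure. Then $\ip{\phi_R}g_2\ge\|\phi_R\|_2^2$ for all $g\in\mathcal G_R$. If $z^T\xi(0)\ge x$, the restriction of $\xi$ belongs to $\mathcal G_R$. So Markov's inequality and Lemma \ref{lem:subg} give
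\[
\PP\big(z^T\xi(0)\ge x\big)\le\PP\big(\ip{\phi_R}\xi_2\ge\|\phi_R\|_2^2\big)\le\exp(-\|\phi_R\|_2^2/2).
\]
A sequence $g_R\in\mathcal G_R$ with bounded norms and $R\to\infty$ is locally uniformly bounded, by monotonicity. By Helly's theorem a subsequence converges pointwise to some $g$, and $z^Tg(0)\ge x$. By Fatou's lemma, $g\in K$ and $\|g\|_2\le\liminf\|g_R\|_2$ along the subsequence. Hence $\liminf_R\|\phi_R\|_2^2\ge2\kappa(z)x^3$, which proves $(i)$. The same compactness argument shows that the infimum defining $\kappa(z)$ is attained when it is finite.

$(ii)$ Take $g\in K_0$ with $z^Tg(0)>1$, and let $A_n$ be the event in the statement. We have $n^{1/3}z^T(\beta^{n,g_x}-\beta)(t_0)\to xz^Tg(0)$, and $\mathrm{Lip}(g_x)$ does not depend on $x$. So $\liminf_n\PP_{n,g_x}(A_n)\ge1/2$ for all large $x$. By \eqref{eq:np1}, $\liminf_n\PP(A_n)\ge\Phi(-x^{3/2}\|g\|_2)$, which gives the lower bound $-\|g\|_2^2/2$. By Lemma \ref{lem:map}$(i)$ and dilation, the infimum of $\|g\|_2^2/2$ over such $g$ is $\kappa(z)$.

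$(iii)$ Let $g\in K_0$, and note that $\int g^TdW_n=-\int(g')^TW_n\,ds$. By \eqref{eq:joint}, \eqref{eq:lan}, Le Cam's third lemma and the Cameron--Martin formula, under $\PP_{n,g}$,
\begin{equation}\label{eq:alt}
\textstyle n^{1/3}\big(\hat\beta(t_0)-\beta^{n,g}(t_0)\big)\dto\xi^g(0)-g(0),\qquad\xi^g=\cH(V+\int g)'.
\end{equation}
Since $\cH(\int g)=\int g$, Lemma \ref{lem:map}$(iii)$ gives $\|\int(\xi^g-g)\|_*\le C\|V\|_*$. By monotonicity,
\[
\int_{-1}^0\xi_j^g-\frac{a_j}2\le\xi_j^g(0)\le\int_0^1\xi_j^g+\frac{a_j}2 .
\]
Hence $|\xi^g(0)-g(0)|\le C(\|V\|_*+|a|+\mathrm{Lip}(g))$, which proves the uniform consistency. The limit now follows from $(i)$, $(ii)$, Theorem \ref{th:limit} and the portmanteau theorem.
\eop

By Groeneboom \cite{G89}, $\log\PP(\mathbb Z\ge x)\sim-\frac23x^3$ as $x\to\infty$. The limit \eqref{eq:AM} of the componentwise estimator therefore has tail exponent $1/(6a_k\sigma_k^2)$.

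\begin{cor}\label{cor:compare}
If $a_k>0$, then
\[
\frac1{6a_k\sigma_k^2}\le\frac1{6a_k\Sigma_{kk}}\le\kappa(e_k)\le\frac{I_{kk}}{6a_k}.
\]
The middle inequality is an equality if and only if
\begin{equation}\label{eq:equal}
0\le a_k\Sigma_{jk}\le a_j\Sigma_{kk}\qquad\text{for all }j .
\end{equation}
In particular it is strict if $d\ge2$, the model has an intercept and nonnegative covariates, and all parameter functions are monotone in the same direction.
\end{cor}
\prf The first inequality follows from \eqref{eq:GM}. Put $q(s)=(1-a_ks)1_{[0,1/a_k]}(s)$, so that $\int q^2=1/(3a_k)$. The choice $g=qe_k$ gives the last inequality.

If $g\in K$ and $g_k(0)\ge1$, then $|g_k|\ge q$. Also $|y|^2\ge y_k^2/\Sigma_{kk}$ for $y\in\R^d$, with equality exactly for multiples of $\Sigma e_k$. This gives the middle inequality. Since the infimum is attained, equality holds exactly when $q\,\Sigma e_k/\Sigma_{kk}\in K$. As $q$ jumps upwards and then has slope $-a_k$, this is equivalent to \eqref{eq:equal}.

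In the last case all entries of $I$ are nonnegative, since changing the signs of all covariates does not alter $I$, and the row of the intercept is positive. So $I_{kl}>0$ for some $l\ne k$. Then $\sum_j\Sigma_{kj}I_{jl}=0$ forces $\Sigma_{kj}<0$ for some $j$, and \eqref{eq:equal} fails.
\eop

We finally turn from the tails to the typical size of the error. With $A=\operatorname{diag}(a)$, define
\[
\Gamma=\Sigma^{1/2}\big(I^{1/2}A^2I^{1/2}\big)^{1/3}\Sigma^{1/2},\qquad\omega(z)=(z^T\Gamma z)^{1/2}.
\]
The matrix $\Gamma$ is a weighted geometric mean of $A^2$ and $\Sigma$. For $d=1$ we get the familiar scale $\omega(1)=(a\Sigma)^{1/3}$. The lower bound in \cite{AM} comes from a submodel in which all other coefficients vanish. The following bound holds at the given $\beta$, covariate law and censoring law.

\begin{theorem}\label{th:minimax}
Under Assumptions \ref{A1}--\ref{A3}, for every $z\in\R^d$,
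\[
\E|z^T\xi(0)|\le\tfrac32\,d^{2/3}\,\omega(z).
\]
Conversely, if $\omega(z)>0$, there is a $g\in K_0$ with $|g_j'|\le a_j$ and $\|g\|_2^2=2/3$ such that
\[
\liminf_n\ \inf_{\theta_n}\ \max_{f\in\{0,g\}}\PP_{n,f}\Big(n^{1/3}|\theta_n-z^T\beta^{n,f}(t_0)|\ge\tfrac13\omega(z)\Big)\ge\frac13,
\]
with the infimum over all estimators.
\end{theorem}
\prf Diagonalising $I^{1/2}A^2I^{1/2}$ gives a basis $v_1,\ldots,v_d$, orthonormal for $\ip\cdot\cdot$, and numbers $\mu_i\ge0$ such that
\[
\Sigma=\sum_iv_iv_i^T,\qquad A^2=\sum_i\mu_i^2v_iv_i^T,\qquad\Gamma=\sum_i\mu_i^{2/3}v_iv_i^T .
\]

$(i)$ {\em The upper bound.} The variable $a_js+\xi_j(s)-\xi_j(0)$ has constant sign and mean $a_js$. Hence $\E|\xi_j(s)-\xi_j(0)|\le2a_j|s|$. Moreover $\sum_ja_j^2(Iv_i)_j^2=\mu_i^2$, so that $\E|\ip{v_i}{\xi(s)-\xi(0)}|\le2\sqrt d\,\mu_i|s|$. By Lemma \ref{lem:subg}, the average of $\ip{v_i}\xi$ over $[-l,l]$ has second moment at most $1/(2l)$. Therefore
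\[
\E|\ip{v_i}{\xi(0)}|\le\inf_{l>0}\big\{(2l)^{-1/2}+\sqrt d\,\mu_il\big\}=\tfrac32\,d^{1/6}\mu_i^{1/3}.
\]
The claim follows from $z^T\xi(0)=\sum_i(z^Tv_i)\ip{v_i}{\xi(0)}$ and the Cauchy--Schwarz inequality.

$(ii)$ {\em The lower bound.} Put $c_i=\mu_i^{1/3}z^Tv_i/\omega(z)$, so that $\sum_ic_i^2=1$, and let
\[
g(s)=\sum_ic_i\,\mu_i^{1/3}\big(1-\mu_i^{2/3}|s|\big)_+\,v_i .
\]
Then $z^Tg(0)=\omega(z)$, $\|g\|_2^2=2/3$, and $|g_j'|\le(\sum_i\mu_i^2(v_i)_j^2)^{1/2}=a_j$. In particular $g\in K_0$. The two target values differ by $(1+o(1))n^{-1/3}\omega(z)$. Apply \eqref{eq:np2} to the event $A_n=\{n^{1/3}|\theta_n-z^T\beta(t_0)|\ge\omega(z)/3\}$. For large $n$, its complement implies an error of at least the same size under $\PP_{n,g}$. The claim follows, since $\Phi(-1/\sqrt6)>1/3$.
\eop

\begin{note}\rm
The estimator $\hat\beta$ attains the order $\omega(z)$ under the alternative $g$ as well. By \eqref{eq:alt}, the Cameron--Martin formula and the Cauchy--Schwarz inequality, $\PP(|z^T\xi^g(0)|>M\omega(z))^2\le\frac32e^{2/3}d^{2/3}/M$, while $z^Tg(0)=\omega(z)$.

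H\"older's inequality gives $\omega(e_k)\le(a_k\Sigma_{kk})^{1/3}$. As the other slopes tend to zero, $\omega(e_k)\to(a_k/I_{kk})^{1/3}$. By Note \ref{note:two}, the ratio of the mean absolute value of the limit \eqref{eq:AM} to $\E|\xi_k(0)|$ is therefore unbounded already for $d=2$, even among models in which all slopes are nonzero.
\end{note}

\section{Discussion}\label{sec:disc}

We have obtained the joint limit distribution of the order restricted likelihood estimator in the Aalen model. In relation to \cite{AM}, optimality of the rate is strengthened in two ways. The tail exponent is exactly optimal, by Theorem \ref{th:tail}. The size of the error is optimal up to a factor that does not depend on the design or on the slopes, by Theorem \ref{th:minimax}. One estimator achieves both, for all linear combinations at once.

The two sets of assumptions differ. We need differentiability only at $t_0$, and allow zero slopes. On the other hand we assume i.i.d.\ bounded covariates, hazards bounded away from zero, and monotonicity of every coordinate. The last is the model proposed in \cite{AM}, although the limit \eqref{eq:AM} uses only the monotonicity of $\beta_k$.

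Our comparisons concern limit distributions, and we have not proved convergence of moments. In the setting of Corollary \ref{cor:oracle} the improvement over \eqref{eq:AM} holds at every quantile of the absolute error. For general slopes we have not shown that the variance of $\xi_k(0)$ is always at most that of the limit in \eqref{eq:AM}, and we leave this question open.

\end{document}
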